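\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\HS}{\operatorname{HS}}
\newcommand{\ork}{\operatorname{rank}_{\perp}}

\begin{document}
\title[Hopf--Stiefel bounds for the tensor nuclear norm]{Hopf--Stiefel Bounds for the Nuclear Norm of a Real Tensor from its Matrix Flattenings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hu bounded the nuclear norm of a real tensor of dimensions $I\times n_1\times\dots\times n_d$, with $n_1\geq\dots\geq n_d$, by $\sqrt{n_2\cdots n_d}$ times the sum of the singular values of its first matrix flattening. We show that the $k$ largest singular values need only the weight $\sqrt{\omega}$, and the others $\sqrt{\omega-1}$, where $k$ and $\omega\leq n_2\cdots n_d$ are computed from parities of binomial coefficients. For $3$-tensors this is an improvement whenever the flattening has rank above $k$. In higher orders the constant itself drops whenever the Hopf--Stiefel condition fails. We prove that $\sqrt\omega$ is the best constant, in every order, if all $n_t$ are at most $8$ and at most one of them is $5$ or $6$. The same holds if $n_3\leq4$, except possibly when $n_1=n_2\equiv2\pmod 4$. In particular, for $n=3$ and $n=7$ and every $N\geq3$, the best constant for $N$-tensors of dimensions $n\times\dots\times n$ is $\lceil n^{N-1}/(n+1)\rceil^{1/2}$.
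\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
The tensor nuclear norm is NP-hard to compute \cite{friedland-lim}, and in applications such as tensor completion it is commonly replaced by nuclear norms of matrix flattenings \cite{gandy}. Hu \cite{hu} measured the cost of this replacement. For a real $N$-tensor $\mathcal A$ of dimensions $I\times n_1\times\dots\times n_d$, where $N=d+1\geq3$ and $n_1\geq\dots\geq n_d$, he proved
\begin{equation}\label{hu}
\|A_{(1)}\|_\ast\leq\|\mathcal A\|_\ast\leq\sqrt{n_2\cdots n_d}\,\|A_{(1)}\|_\ast .
\end{equation}
He showed that the upper constant is sharp for $N=3$, and suspected that it is not for higher orders. Versions for multilinear ranks, block partitions and general unfoldings are in \cite{friedland-lim,li,wang}.

By duality \cite{dflw}, the best upper constant in \eqref{hu} is the reciprocal of Qi's best rank-one approximation ratio \cite{qi} of $\R^{n_1\times\dots\times n_d}$, the least ratio of the spectral to the Hilbert--Schmidt norm. Results on that ratio therefore bear on \eqref{hu}. Li, Nakatsukasa, Soma and Uschmajew \cite{lnsu} showed that the value $(n_2\cdots n_d)^{-1/2}$ is attained exactly when an orthogonal tensor exists. For $n_1=\dots=n_d=n$ and $d\geq3$ this means $n\in\{1,2,4,8\}$. Random tensors come within a factor $10\sqrt{d\ln d}$ of that value \cite{kozhasov}, and explicit gaps above it are known for tensors with entries $\pm1$ \cite{pellegrino}. Where no orthogonal tensor exists, the exact values that we found in the literature are all for $d=3$. K\"uhn and Peetre \cite{kuhn-peetre} treated the dimensions up to $4$ except $3\times3\times3$, Kong and Meng \cite{kong-meng} treated $n\times n\times 2$, and Agrachev, Kozhasov and Uschmajew \cite{aku} settled $3\times3\times3$.

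This article strengthens the upper bound in \eqref{hu} to
\begin{equation}\label{intro}
\|\mathcal A\|_\ast\leq\sqrt{\omega}\,(\sigma_1+\dots+\sigma_k)+\sqrt{\omega-1}\,(\sigma_{k+1}+\sigma_{k+2}+\cdots).
\end{equation}
Here $\sigma_1\geq\sigma_2\geq\cdots$ are the singular values of $A_{(1)}$, and the integers $\omega\leq n_2\cdots n_d$ and $k$ are given by the recursion \eqref{recursion}. For example, if $n$ is odd, a $3$-tensor of dimensions $I\times n\times n$ has $(\omega,k)=(n,1)$. For $N$-tensors of dimensions $n\times\dots\times n$ with $n$ odd, Hu's $n^{N-2}$ becomes $\omega=\lceil n^{N-1}/(n+1)\rceil$.

The gain is a bounded factor, but in many formats nothing more can be gained. The constant $\sqrt\omega$ is optimal, in every order, when all $n_t\leq8$ and at most one of them is $5$ or $6$. It is also optimal when $n_3\leq4$, except possibly for $n_1=n_2\equiv2\pmod4$. For dimensions $3\times\dots\times3$ and $7\times\dots\times7$, equality in \eqref{intro} is attained for every prescribed list of singular values. As a by-product we obtain the maximal orthogonal rank and the best rank-one approximation ratio in all these formats. They include the exact values of \cite{kuhn-peetre,kong-meng,aku} quoted above.

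Our method builds on several known ideas. Bounding the ratio through the orthogonal rank is the approach of \cite{kong-meng,lnsu,aku}, and quaternions and octonions supply the extremal tensors in \cite{kuhn-peetre,lnsu}. The use of mod $2$ cohomology for real bilinear maps is due to Hopf \cite{hopf} and Stiefel \cite{stiefel}. Finding orthogonal vectors outside a set of small index goes back to Yang \cite{yang}. The new ingredient is Lemma~\ref{lem:cone}. It shows that the tensors for which one term cannot be saved again form a set of small index, so that the saving can be repeated in each further mode.

Sections~\ref{sec:norms} and \ref{sec:slices} contain the notation and the topological lemmas. We treat $3$-tensors in Section~\ref{sec:bound} and higher orders in Section~\ref{sec:general}.

\section{Tensor Norms and Orthogonal Rank}\label{sec:norms}
All tensors are real. The space $\R^{n_1\times\dots\times n_d}$ carries the entrywise inner product, with norm $\|\cdot\|_{\HS}$. The \textit{spectral norm} and the \textit{nuclear norm} are
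\[
\|\mathcal T\|:=\max\big\{\langle\mathcal T,\mathbf x_1\otimes\dots\otimes\mathbf x_d\rangle:\|\mathbf x_1\|=\dots=\|\mathbf x_d\|=1\big\},\qquad
\|\mathcal T\|_\ast:=\max_{\|\mathcal B\|\leq1}\langle\mathcal T,\mathcal B\rangle .
\]
The \textit{best rank-one approximation ratio} of the space is the minimum of $\|\mathcal T\|/\|\mathcal T\|_{\HS}$ over $\mathcal T\neq0$.

The \textit{orthogonal rank} $\ork\mathcal T$ is the least $s$ such that $\mathcal T=\sum_{i=1}^s\lambda_i\mathcal X_i$ with orthonormal rank one tensors $\mathcal X_i$. It is $0$ for $\mathcal T=0$. In such a decomposition $|\lambda_i|=|\langle\mathcal T,\mathcal X_i\rangle|\leq\|\mathcal T\|$, which gives the known inequality \cite{lnsu}
\begin{equation}\label{ork}
\|\mathcal T\|_{\HS}^2\leq\ork\mathcal T\cdot\|\mathcal T\|^2 .
\end{equation}

For $\mathcal A\in\R^{I\times n_1\times\dots\times n_d}$, the \textit{matrix flattening} $A_{(1)}$ is the $I\times(n_1\cdots n_d)$ matrix with the same entries, the rows being indexed by the first mode. Its singular values are $\sigma_1\geq\sigma_2\geq\cdots$, continued by zeros, and $\|A_{(1)}\|_\ast=\sum_i\sigma_i$. The other flattenings $A_{(j)}$ are defined likewise, and $\|\mathcal A\|_\#$ is the mean of the numbers $\|A_{(j)}\|_\ast$ over all modes $j$. Contracting the first mode with a unit vector $\mathbf x\in\R^I$ gives a \textit{slice} $\mathcal A(\mathbf x)\in\R^{n_1\times\dots\times n_d}$, and
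\begin{equation}\label{slice}
\|\mathcal A(\mathbf x)\|\leq\|\mathcal A\|,\qquad\|\mathcal A(\mathbf x)\|_{\HS}=\|A_{(1)}^{\mathsf T}\mathbf x\| .
\end{equation}

For positive integers $k,n$, write $\mu=\min\{k,n\}$ and $\nu=\max\{k,n\}$, and define
\begin{equation}\label{star}
k\star n:=\min\Big\{j>\nu-\mu:\ \binom{\nu}{j}\text{ is odd}\Big\}.
\end{equation}
Then $1\leq k\star n\leq\nu$ and $1\star n=n$. By Lucas' theorem, $n\star n$ is the largest power of $2$ dividing $n$.

\section{Slices of a Tensor}\label{sec:slices}
Cohomology is taken with coefficients in $\mathbb F_2$. For a finite dimensional real vector space $V$, let $e\in H^1(\PP V)$ be the first Stiefel--Whitney class of the tautological line bundle, so that $H^\ast(\PP V)=\mathbb F_2[e]/(e^{\dim V})$. We use two further standard facts \cite{milnor}. First, this class is additive under tensor products of line bundles. Second, if finitely many open sets cover a space and a cohomology class vanishes on each of them, then the product of these classes is zero.

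By a \textit{cone} we mean an open subset $\mathfrak O$ of $V\setminus\{0\}$ that is invariant under multiplication by nonzero scalars. We call it \textit{$k$-small} if $e^k$ restricts to zero on its image $\PP\mathfrak O\subset\PP V$.

\begin{lemma}[Avoiding a Small Cone]\label{lem:avoid}
Let $\mathfrak O\subset V$ be a $k$-small cone and let $\phi:\R^n\to V$ be linear. Every subspace of $\R^n$ of dimension larger than $k$ contains a unit vector $\mathbf y$ with $\phi(\mathbf y)\notin\mathfrak O$. Consequently, $\R^n$ has an orthonormal basis of which at most $\min\{k,n\}$ vectors are mapped into $\mathfrak O$.
\end{lemma}

\begin{proof}
If a subspace $E$ contains no such vector, then $\phi$ embeds $\PP E$ linearly into $\PP\mathfrak O$. Hence $e^k=0$ on $\PP E$, and $\dim E\leq k$. For the second statement, choose the basis vectors one after another, each orthogonal to the previous ones. As long as the remaining subspace has dimension larger than $k$, we can choose a vector that is not mapped into $\mathfrak O$.
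\end{proof}

Most maps $\phi$ allow one vector fewer. The next lemma controls those that do not.

\begin{lemma}[Exceptional Maps]\label{lem:cone}
Let $\mathfrak O\subset V$ be a $k$-small cone. There is a $(k\star n)$-small cone $\mathfrak O'\subset\operatorname{Hom}(\R^n,V)$ with the following property. For every $\phi\notin\mathfrak O'$, the space $\R^n$ has an orthonormal basis of which at most $\min\{k,n\}-1$ vectors are mapped into $\mathfrak O$.
\end{lemma}

\begin{proof}
Put $s=n-\min\{k,n\}+1$, so that $1\leq s\leq n$. Let $\mathfrak O'$ consist of the maps $\phi$ that send at least one member of every orthonormal $s$-tuple into $\mathfrak O$. This set is invariant under nonzero scalars and does not contain $0$. It is open, because its complement is the projection of a closed set along the compact manifold of orthonormal $s$-tuples. If $\phi\notin\mathfrak O'$, some orthonormal $s$-tuple is mapped entirely outside $\mathfrak O$, and any completion of it is a basis as required. It remains to prove smallness.

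Let $Y=\PP\mathfrak O'$ and $S=H^\ast(Y)$, and write $e\in S$ for the class of the tautological bundle $L$ over $Y$. The ring $S$ is commutative. By the K\"unneth formula, the space $X=(\PP\R^n)^s\times Y$ has
\[
H^\ast(X)=S[y_1,\dots,y_s]/(y_1^n,\dots,y_s^n),
\]
where $y_i$ is the class of the tautological bundle $L_i$ of the $i$th factor. A point of $X$ is a tuple $(\ell_1,\dots,\ell_s,[\phi])$, where the $\ell_i$ are lines. Consider the following open subsets of $X$.
\begin{enumerate}[(i)]
\item For $i<j$, the set where $\ell_i$ is not orthogonal to $\ell_j$. Orthogonal projection identifies $L_i$ with $L_j$ there, so $y_i+y_j$ vanishes on this set.
\item For each $i$, the set where $\phi$ maps the nonzero vectors of $\ell_i$ into $\mathfrak O$. The line $\phi(\ell_i)$ defines a map from this set to $\PP\mathfrak O$, which pulls the tautological bundle back to $L_i\otimes L$. So $(y_i+e)^k$ vanishes on this set.
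\end{enumerate}
By the definition of $\mathfrak O'$, these sets cover $X$. With $p(y)=(y+e)^k\in S[y]$, the Vandermonde formula gives
\begin{equation}\label{vandermonde}
\det\big(y_i^{\,j}\,p(y_i)\big)_{1\leq i\leq s,\ 0\leq j\leq s-1}=\prod_{i<j}(y_i+y_j)\prod_{i=1}^sp(y_i)=0\quad\text{in }H^\ast(X).
\end{equation}

Suppose first that $k\geq n$. Then $s=1$, and \eqref{vandermonde} says that $(y+e)^k=0$ in $S[y]/(y^n)$. Thus $\binom kje^j=0$ for all $j>k-n$, and so $e^{k\star n}=0$.

Now suppose that $k<n$, so that $s=n-k+1$. Divide by the monic polynomial $p$ to write $y^n=p(y)g(y)+h(y)$, where $g$ is monic of degree $s-1$ and $h=\sum_{l<k}h_ly^l$. Adding multiples of the other columns to the last column in \eqref{vandermonde} turns it into the column with entries $p(y_i)g(y_i)$. These entries equal $h(y_i)$ in $H^\ast(X)$. The columns now correspond to the polynomials
\[
p,\ yp,\ \dots,\ y^{s-2}p,\ h,
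\]
all of degree less than $n$. Fix $l<k$. The coefficient of $y_1^ky_2^{k+1}\cdots y_{s-1}^{n-1}y_s^{\,l}$ in the determinant is the minor formed by the coefficients of $y^k,\dots,y^{n-1},y^l$ in these polynomials. The first $s-1$ polynomials are monic of degrees $k,\dots,n-1$, and $h$ has no term in those degrees. Hence this minor equals $h_l$, and \eqref{vandermonde} gives $h=0$.

So $(y+e)^k$ divides $y^n$ in $S[y]$. Substituting $y+e$ for $y$, we find that $y^k$ divides $(y+e)^n$. Thus $\binom nje^j=0$ for all $j>n-k$, and again $e^{k\star n}=0$.
\end{proof}

We say that a tensor space $V$ has \textit{type} $(\omega,k)$ if every tensor in $V$ has orthogonal rank at most $\omega$, and every tensor outside some $k$-small cone has orthogonal rank at most $\omega-1$. For instance, $\R^n$ has type $(1,n)$, with the cone of all nonzero vectors.

\begin{proposition}[Adding a Mode]\label{prop:mode}
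If $V=\R^{n_1\times\dots\times n_d}$ has type $(\omega,k)$, then $\R^{n_1\times\dots\times n_d\times n}$ has type
\[
\big(n(\omega-1)+\min\{k,n\},\ k\star n\big).
\]
\end{proposition}

\begin{proof}
Let $\mathfrak O\subset V$ be the cone from the definition of type. Contraction of the last mode identifies a tensor $\mathcal T$ of the larger space with a linear map $\phi:\R^n\to V$. For any orthonormal basis $\mathbf y_1,\dots,\mathbf y_n$ of $\R^n$ we have $\mathcal T=\sum_i\phi(\mathbf y_i)\otimes\mathbf y_i$. Rank one tensors with different last factors $\mathbf y_i$ are orthogonal, so
\[
\ork\mathcal T\leq\sum_{i=1}^n\ork\phi(\mathbf y_i)\leq n(\omega-1)+\#\{i:\phi(\mathbf y_i)\in\mathfrak O\}.
\]
Now apply Lemmas~\ref{lem:avoid} and \ref{lem:cone}.
\end{proof}

\section{Bounds from the Singular Values of a Flattening}\label{sec:bound}
The two propositions of this section hold in every order. We first convert a type into a bound on the nuclear norm.

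\begin{proposition}[Upper Bound]\label{prop:upper}
If $\R^{n_1\times\dots\times n_d}$ has type $(\omega,k)$, then every $\mathcal A\in\R^{I\times n_1\times\dots\times n_d}$ satisfies
\[
\|\mathcal A\|_\ast\leq\sqrt\omega\sum_{i\leq k}\sigma_i+\sqrt{\omega-1}\sum_{i>k}\sigma_i .
\]
\end{proposition}

\begin{proof}
Choose $\mathcal B$ with $\|\mathcal B\|\leq1$ and $\langle\mathcal A,\mathcal B\rangle=\|\mathcal A\|_\ast$. Let $\tau_1\geq\tau_2\geq\cdots$ be the singular values of $B_{(1)}$. By \eqref{ork} and \eqref{slice}, every unit vector $\mathbf x$ satisfies
\[
\|B_{(1)}^{\mathsf T}\mathbf x\|^2\leq\ork\mathcal B(\mathbf x).
\]
In particular $\tau_1^2\leq\omega$. If $I>k$, let $E$ be spanned by eigenvectors of $B_{(1)}B_{(1)}^{\mathsf T}$ for its $k+1$ largest eigenvalues. By Lemma~\ref{lem:avoid}, $E$ contains a unit vector $\mathbf x$ with $\ork\mathcal B(\mathbf x)\leq\omega-1$. Hence $\tau_{k+1}^2\leq\omega-1$. Von Neumann's trace inequality \cite{horn-johnson} gives $\langle A_{(1)},B_{(1)}\rangle\leq\sum_i\sigma_i\tau_i$, and the result follows.
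\end{proof}

We turn to examples. Let $a\oplus b$ denote the digitwise sum modulo $2$ of the binary expansions of integers $a,b\geq0$. For $c\geq0$ put
\[
Z_c(n_1,\dots,n_d):=\#\big\{(a_1,\dots,a_d):\ 0\leq a_t<n_t,\ a_1\oplus\dots\oplus a_d=c\big\}.
\]

\begin{proposition}[Octonion Tensors]\label{prop:octonion}
Let $d\geq2$, let $n_t\leq8$ for all $t\geq3$, and let $1\leq r\leq\min\{I,8\}$. Suppose that $Z_c=Z_c(n_1,\dots,n_d)$ is positive for all $c<r$.
\begin{enumerate}[(i)]
\item There is $\mathcal T\in\R^{n_1\times\dots\times n_d}$ with $\|\mathcal T\|\leq1$ and $\|\mathcal T\|_{\HS}^2=Z_0$.
\item For any $\sigma_1\geq\dots\geq\sigma_r>0$ there is $\mathcal A\in\R^{I\times n_1\times\dots\times n_d}$ such that these are the nonzero singular values of $A_{(1)}$ and
\[
\|\mathcal A\|_\ast\geq\sum_{c=0}^{r-1}\sqrt{Z_c}\,\sigma_{c+1}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The octonions $\mathbb O$ have a multiplicative norm and an orthonormal basis $u_0,\dots,u_7$ with $u_au_b=\pm u_{a\oplus b}$ \cite{baez}. Choose $M$ with $8M\geq\max\{n_1,n_2\}$. Let $f_{8m+b}\in\mathbb O^M$ be the vector $u_b$ in the $m$th summand, for $0\leq m<M$. Write $L(u)$ for left multiplication by $u$ in each summand. Then $L(u)$ has operator norm $\|u\|$, and $L(u_a)f_b=\pm f_{a\oplus b}$.

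For $t=1,2$, identify $\R^{n_t}$ with the span of the $f_a$ with $a<n_t$. For $t\geq3$, identify $\R^{n_t}$ with the span of the $u_a$ with $a<n_t$, and identify $\R^r$ with the span of the $u_c$ with $c<r$. The multilinear form
\[
(\mathbf x_0,\mathbf x_1,\dots,\mathbf x_d)\mapsto\big\langle\mathbf x_1,\ L(\mathbf x_0)L(\mathbf x_3)\cdots L(\mathbf x_d)\,\mathbf x_2\big\rangle
\]
defines $\mathcal B\in\R^{r\times n_1\times\dots\times n_d}$ with $\|\mathcal B\|\leq1$. Its slice $\mathcal B_c=\mathcal B(u_c)$ has entries $\pm1$ where $a_1\oplus\dots\oplus a_d=c$, and zeros elsewhere. So these slices are pairwise orthogonal and $\|\mathcal B_c\|_{\HS}^2=Z_c$. Take $\mathcal T=\mathcal B_0$ for (i).

For (ii), regard $\R^r$ as a subspace of $\R^I$, extend $\mathcal B$ by zeros, and put
\[
\mathcal A=\sum_{c<r}\sigma_{c+1}\,u_c\otimes\mathcal B_c/\sqrt{Z_c}.
\]
This is a singular value decomposition of $A_{(1)}$, and $\|\mathcal A\|_\ast\geq\langle\mathcal A,\mathcal B\rangle=\sum_{c<r}\sqrt{Z_c}\,\sigma_{c+1}$.
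\end{proof}

To compare the two propositions we need to count. Let $q$ be a power of $2$, and let $\mu\leq\nu$ be the numbers $k,n$ in increasing order. We call the pair $(k,n)$ \textit{good modulo $q$} if at least one of the following holds:
\[
\text{the interval $[\mu,\nu]$ contains a multiple of $q$},\qquad\mu\equiv1\pmod q,\qquad\nu\equiv-1\pmod q .
\]
Every pair is good modulo $2$. A pair is good modulo $4$ unless $k=n\equiv2\pmod4$. Below, $[P]$ equals $1$ if the statement $P$ holds and $0$ otherwise.

\begin{lemma}[Counting]\label{lem:count}
If $(k,n)$ is good modulo $q$, then
\[
Z_c(k,n)=\min\{k,n\}-1+[c<k\star n]\qquad\text{for all }0\leq c<q .
\]
\end{lemma}

\begin{proof}
The number $Z_c(k,n)$ counts the $x$ with $0\leq x<\mu$ and $x\oplus c<\nu$. The map $x\mapsto x\oplus c$ permutes each block $\{qm,\dots,qm+q-1\}$. Write $\nu=qm+a$ with $0\leq a<q$. Lucas' theorem gives
\begin{equation}\label{lucas}
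\binom\nu j\equiv\binom aj\pmod2\qquad\text{for }0\leq j<q .
\end{equation}

Suppose that $[\mu,\nu]$ contains a multiple of $q$, that is, $\mu\leq qm$. Then $Z_c(k,n)=\mu$. Moreover $\nu-\mu\geq a$, so $k\star n\geq q$ by \eqref{lucas}. The formula holds in this case.

Otherwise $\mu=qm+b$ with $1\leq b\leq a$. Then $Z_c(k,n)=qm+Z_c(b,a)$, and $k\star n=b\star a$ by \eqref{lucas}. Goodness means that $b=1$ or $a=q-1$. If $b=1$, then $Z_c(b,a)=[c<a]$ and $b\star a=a$. If $a=q-1$, then all $\binom aj$ with $0\leq j\leq a$ are odd, so $b\star a=q-b$. Since $c\oplus(q-1)=q-1-c$, we also have
\[
Z_c(b,q-1)=b-[q-1-c<b]=b-1+[c<q-b].
\]
The formula follows in both cases.
\end{proof}

We can now state the result for $3$-tensors.

\begin{theorem}[The Weighted Relation]\label{thm:three}
Let $J,K\geq2$, $m=\min\{J,K\}$ and $k=J\star K$. Every $\mathcal A\in\R^{I\times J\times K}$ satisfies
\begin{equation}\label{three}
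\|\mathcal A\|_\ast\leq\sqrt m\sum_{i\leq k}\sigma_i+\sqrt{m-1}\sum_{i>k}\sigma_i .
\end{equation}
Suppose that $(J,K)$ is good modulo some $q\in\{2,4,8\}$, and let $1\leq r\leq\min\{I,q\}$. Then for any $\sigma_1\geq\dots\geq\sigma_r>0$, equality holds for some $\mathcal A$ whose flattening $A_{(1)}$ has exactly these nonzero singular values.
\end{theorem}

\begin{proof}
Since $\R^J$ has type $(1,J)$, the space $\R^{J\times K}$ has type $(m,k)$ by Proposition~\ref{prop:mode}. So \eqref{three} follows from Proposition~\ref{prop:upper}. Under the further hypothesis, Lemma~\ref{lem:count} gives $Z_c(J,K)=m-1+[c<k]>0$ for $c<r$. Proposition~\ref{prop:octonion} then provides a tensor attaining the bound.
\end{proof}

The right hand side of \eqref{three} is at most Hu's bound $\sqrt m\,\|A_{(1)}\|_\ast$, and it is smaller whenever $A_{(1)}$ has rank larger than $k$. For $I\leq4$ it is exactly the largest nuclear norm compatible with the given singular values, unless $J=K\equiv2\pmod4$. The same is true for $I\leq8$ if $J=K\equiv\pm1\pmod8$.

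\section{Tensors of Higher Order}\label{sec:general}
Fix $d\geq2$ and dimensions $n_1\geq\dots\geq n_d$. Define $(\omega_1,k_1)=(1,n_1)$ and
\begin{equation}\label{recursion}
\omega_t=n_t(\omega_{t-1}-1)+\min\{k_{t-1},n_t\},\qquad k_t=k_{t-1}\star n_t\qquad(2\leq t\leq d).
\end{equation}
Put $\omega=\omega_d$ and $k=k_d$. We say that the \textit{Hopf--Stiefel condition} holds if
\begin{equation}\label{hopf}
(x_2+\dots+x_d)^{n_1}=0\quad\text{in }\ \mathbb F_2[x_2,\dots,x_d]/(x_2^{n_2},\dots,x_d^{n_d}).
\end{equation}
For $d=3$ this is the classical necessary condition for the existence of a nonsingular bilinear map $\R^{n_2}\times\R^{n_3}\to\R^{n_1}$ \cite{hopf,stiefel}. We arrive at our main inequality.

\begin{theorem}[General Weighted Relation]\label{thm:general}
Every tensor in $\R^{n_1\times\dots\times n_d}$ has orthogonal rank at most $\omega$, and every $\mathcal A\in\R^{I\times n_1\times\dots\times n_d}$ satisfies
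\begin{equation}\label{general}
\|\mathcal A\|_\ast\leq\sqrt\omega\sum_{i\leq k}\sigma_i+\sqrt{\omega-1}\sum_{i>k}\sigma_i\leq\sqrt\omega\,\|A_{(1)}\|_\ast .
\end{equation}
Moreover $\omega\leq n_2\cdots n_d$, with equality if and only if the Hopf--Stiefel condition holds.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:mode} and induction, $\R^{n_1\times\dots\times n_t}$ has type $(\omega_t,k_t)$. This gives the first statement, and \eqref{general} follows from Proposition~\ref{prop:upper}.

By \eqref{recursion}, $\omega_t\leq n_t\omega_{t-1}$, with equality exactly when $k_{t-1}\geq n_t$. So $\omega\leq n_2\cdots n_d$, with equality exactly when $k_{t-1}\geq n_t$ for all $t\geq2$. In the ring of \eqref{hopf}, put $z_t=x_{t+1}+\dots+x_d$, with $z_d=0$. Expanding $z_{t-1}^{k_{t-1}}=(x_t+z_t)^{k_{t-1}}$ in powers of $x_t$ shows that
\[
z_{t-1}^{k_{t-1}}=0\quad\Longleftrightarrow\quad k_{t-1}\geq n_t\ \text{ and }\ z_t^{k_t}=0 .
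\]
Since $z_d^{k_d}=0$, the condition $z_1^{k_1}=0$ is equivalent to the inequalities $k_{t-1}\geq n_t$ for $2\leq t\leq d$. This condition is \eqref{hopf}.
\end{proof}

Modes of dimension one affect none of the norms, so we leave them out of the next statement.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $n_d\geq2$ and $1\leq r\leq I$, and assume one of the following.
\begin{enumerate}[(a)]
\item $r\leq2$, $n_1\leq8$, and at most one of $n_1,\dots,n_d$ lies in $\{5,6\}$.
\item $r\leq2$, $d\geq3$, $n_3\leq4$, and either $n_1\neq n_2$ or $n_1\not\equiv2\pmod4$.
\item $n_1=\dots=n_d=n\in\{3,7\}$ and $r\leq n+1$.
\end{enumerate}
Then for any $\sigma_1\geq\dots\geq\sigma_r>0$, the first inequality in \eqref{general} is an equality for some $\mathcal A$ whose flattening $A_{(1)}$ has exactly these nonzero singular values.

In these formats $\sqrt\omega$ is the least constant $C$ such that $\|\mathcal A\|_\ast\leq C\|A_{(1)}\|_\ast$ for all $\mathcal A$. Furthermore, $\R^{n_1\times\dots\times n_d}$ has maximal orthogonal rank $\omega$ and best rank-one approximation ratio $1/\sqrt\omega$.
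\end{theorem}

\begin{proof}
We first find powers of two $q_2\geq\dots\geq q_d\geq r$ such that $n_{t+1}\leq q_t$ for $2\leq t<d$, and such that $(k_{t-1},n_t)$ is good modulo $q_t$ for $2\leq t\leq d$.

In case (c) take all $q_t=n+1$. Since $k_{t-1}\leq n$, the larger member of each pair is $n\equiv-1\pmod{q_t}$.

In cases (a) and (b) take $q_d=2$, and for $t<d$ let $q_t$ be the least power of two with $q_t\geq n_{t+1}$. There is nothing to check when $q_t=2$.

Consider case (b), where all $q_t\leq4$. The pair $(k_1,n_2)=(n_1,n_2)$ is good modulo $4$ by hypothesis. If $t\geq3$ and $q_t=4$, then $3\leq n_{t+1}\leq n_t\leq4$. So $n_t\not\equiv2\pmod4$, and the pair is good.

Consider case (a), where all $k_t\leq8$. If $q_t=8$, then $n_{t+1}\geq5$, and the hypothesis forces $n_t\in\{7,8\}$. The larger member of the pair is then $7$ or $8$, so the pair is good. If $q_t=4$, then $n_t\geq3$, and the pair can fail to be good only if $k_{t-1}=n_t=6$. But $n_t=6$ forces $n_1,\dots,n_{t-1}\in\{7,8\}$. The set $\{1,7,8\}$ is closed under $\star$, so $k_{t-1}\neq6$.

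Next we claim that, for $2\leq t\leq d$,
\begin{equation}\label{counts}
Z_c(n_1,\dots,n_t)=\omega_t-1+[c<k_t]\qquad\text{for }0\leq c<q_t .
\end{equation}
For $t=1$ this formula holds for every $c\geq0$. For $t\geq3$, the conditions $c<q_t$ and $a<n_t$ imply $c\oplus a<q_{t-1}$. So in either case induction gives
\[
Z_c(n_1,\dots,n_t)=\sum_{a<n_t}Z_{c\oplus a}(n_1,\dots,n_{t-1})=n_t(\omega_{t-1}-1)+Z_c(k_{t-1},n_t).
\]
Lemma~\ref{lem:count} and \eqref{recursion} now give \eqref{counts}.

We have $\omega_2=n_2\geq2$, and hence $\omega\geq2$ by \eqref{recursion}. So the numbers \eqref{counts} for $t=d$ are positive, and Proposition~\ref{prop:octonion} applies. Its part (ii) gives equality in the first inequality of \eqref{general}. The case $r=1$ shows that the constant $\sqrt\omega$ cannot be lowered. Its part (i) gives a tensor with $\|\mathcal T\|\leq1$ and $\|\mathcal T\|_{\HS}^2=\omega$. Together with \eqref{ork} and Theorem~\ref{thm:general}, this proves the last statement.
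\end{proof}

\begin{corollary}[Equal Dimensions]\label{cor:cube}
Let $n$ be odd and $N\geq3$. Every $N$-tensor $\mathcal A\in\R^{n\times\dots\times n}$ satisfies, for every mode $j$,
\[
\|\mathcal A\|_\ast\leq\Big\lceil\frac{n^{N-1}}{n+1}\Big\rceil^{1/2}\|A_{(j)}\|_\ast
\qquad\text{and}\qquad
\|\mathcal A\|_\ast\leq\Big\lceil\frac{n^{N-1}}{n+1}\Big\rceil^{1/2}\|\mathcal A\|_\# .
\]
For $n\in\{3,7\}$ the first inequality is sharp for every $N$, and the second is sharp for every even $N$.
\end{corollary}

\begin{proof}
We have $n\star n=1$ and $1\star n=n$. By induction, \eqref{recursion} gives
\[
(\omega_t,k_t)=\Big(\frac{n^t+1}{n+1},\,n\Big)\ \text{ for odd }t,\qquad
(\omega_t,k_t)=\Big(\frac{n^t+n}{n+1},\,1\Big)\ \text{ for even }t .
\]
In both cases $\omega_t=\lceil n^t/(n+1)\rceil$. The first inequality and its sharpness follow from Theorems~\ref{thm:general} and \ref{thm:sharp}. The second inequality follows by averaging over $j$.

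Let $n\in\{3,7\}$ and let $N$ be even. By Theorem~\ref{thm:sharp} with $d=N$, there is an $N$-tensor $\mathcal T$ with $\|\mathcal T\|=1$ and $\|\mathcal T\|_{\HS}^2=\omega_N=n\omega_{N-1}$. Then $\|\mathcal T\|_\ast\geq n\omega_{N-1}$. On the other hand, $\|T_{(j)}\|_\ast\leq\sqrt n\,\|\mathcal T\|_{\HS}=n\sqrt{\omega_{N-1}}$ for all $j$. So the second inequality is an equality for $\mathcal T$.
\end{proof}

For $n=3$ and $N=4,5,6,7$, the squared constants $9,27,81,243$ of \eqref{hu} thus become $7,21,61,183$. For $n=7$ and $N=4,5,6$, the values $49,343,2401$ become $43,301,2101$. All the new values are optimal.

\begin{remark}[Powers of Two]
Let all $n_t=n$ and $d\geq3$. Then $\omega<n^{d-1}$ exactly when $n\star n<n$, that is, when $n$ is not a power of $2$. The remaining dimensions $n\geq16$ can be reached through a theorem of Adams, Lax and Phillips \cite{alp}: every linear space of real $n\times n$ matrices of dimension larger than the Radon--Hurwitz number $\rho(n)$ contains a nonzero singular matrix.

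So the conclusion of Lemma~\ref{lem:avoid} holds with $k=\rho(n)$ for the cone of invertible matrices. The proof of Proposition~\ref{prop:upper} then shows that $k$ can be replaced by $\rho(n)$ in \eqref{three} when $J=K=n$. The count in Proposition~\ref{prop:mode} shows that an $n\times n\times n$ tensor has orthogonal rank at most $n^2-n+\rho(n)$. Expanding the other modes in standard bases, and bounding $\tau_1$ as in Proposition~\ref{prop:upper}, we obtain for $N\geq4$
\[
\|\mathcal A\|_\ast\leq\sqrt{n^{N-4}\big(n^2-n+\rho(n)\big)}\;\|A_{(1)}\|_\ast .
\]
This is below Hu's bound for every $n\notin\{1,2,4,8\}$, and for $n\in\{1,2,4,8\}$ Hu's constant is sharp \cite{lnsu}.
\end{remark}

\begin{remark}[What Remains Open]
We do not claim that $\sqrt\omega$ is optimal outside the formats of Theorems~\ref{thm:three} and \ref{thm:sharp}. For $(n_1,n_2,n_3)=(5,5,5)$, our results only place the square of the best constant between $Z_0=19$ and $\omega=21$. We do not know whether it equals $Z_0(n_1,\dots,n_d)$ whenever all $n_t\leq8$.
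\end{remark}

\end{document}
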